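# What the Denoising Loss Certifies: A Sharp Threshold for Optimization on Implicit Manifolds at One Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for denoiser-based optimization on a data manifold typically assume uniform accuracy, whereas training controls a mean squared error. We determine what that error guarantees at a single small noise level $\sigma$. The manifold is compact, connected and $d$-dimensional, with controlled reach and $C^{k-1,1}$ norm. The data density is Lipschitz and bounded above and below. The optimizer receives one fresh sample and an arbitrary denoiser with loss at most $\sigma^2(d+\mathcal E)$, where $\mathcal E\gtrsim\sigma^2$.

For every small $r\ge\sigma^{1/k}$, the condition $\mathcal E\lesssim\sigma^{1/k}r^{d-1}$ is sufficient, and in the worst case necessary, for projection error $O(r^k)$ and stationarity $O(r^{k-1})$. The loss therefore stops being a certificate at $d\sigma^2+\Theta(\sigma^{2+1/k})$. The sufficiency proof gives a Jacobian-free algorithm whose constants do not depend on the ambient dimension. At fixed small accuracy it makes $\tilde O(\sigma^{-1/k})$ denoiser calls, which is optimal up to logarithms in high ambient dimension.

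## 1 Introduction

When a feasible set $\mathcal M\subset\mathbb R^D$ is known only through data, a trained denoiser $R$ can stand in for the closest-point map $\pi$. The CDC-RGD manuscript [1] combines it with a learned carré-du-champ (CDC) field $G$, which stands in for the tangent projector $P$, and iterates

$$x_{t+1}=R\big(x_t-\eta\,G(x_t)\nabla f(x_t)\big).\tag{1}$$

Its convergence theorem assumes that, throughout a tube around $\mathcal M$,

$$\|R(y)-\pi(y)\|\le\delta_R,\qquad \|G(y)-P_{\pi(y)}\|\le\delta_G.\tag{2}$$

Training does not provide (2), and [1] reports a denoiser with low loss whose iterates drift far from a torus. This leaves a basic question. How small must the loss $L_R$ be before some algorithm can use the denoiser reliably?

Under the regularity assumptions of Section 2, for resolutions $r\ge\sigma^{1/k}$ and loss budgets above order $\sigma^4$, the answer is

$$L_R-d\sigma^2\ \lesssim\ \sigma^{2}\cdot\sigma^{1/k}\cdot r^{d-1}.\tag{3}$$

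The last factor is a perimeter. A false sheet can peel smoothly away from $\mathcal M$ and become separated from it by more than the noise after a distance $\sigma^{1/k}$. From there on, one denoiser can serve both sheets at essentially no cost. The loss charges only for the collar in which they separate. Conversely, errors too rare to fill such a collar cannot block most straight paths, so an algorithm can travel between random points without meeting them.

We prove four results:

1. An exact identity converts the loss into geometric error (Lemma 1).
2. Under (3), an algorithm builds maps satisfying (2) and finds stationary points (Theorem 1).
3. Condition (3) is necessary, even with unlimited calls and a CDC field that is accurate in mean square (Theorem 2).
4. At fixed accuracy and in high ambient dimension, the algorithm's number of calls is nearly optimal (Theorem 3).

## 2 Problem and denoising geometry

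Fix integers $d\ge1$, $k\ge2$ and a number $\Lambda\ge1$. An *instance* is a pair $(\mathcal M,\mu)$ with the following properties.

- $\mathcal M\subset\mathbb R^D$ is a compact connected $d$-manifold without boundary, with reach at least $1/\Lambda$.
- Near each $p$, it is the graph of a map of $C^{k-1,1}$ norm at most $\Lambda$ over the ball of radius $1/(4\Lambda)$ in $T_p\mathcal M$.
- The probability measure $\mu$ has a $\Lambda$-Lipschitz density $\rho:\mathcal M\to[1/\Lambda,\Lambda]$.

Constants $c,C>0$ depend only on $(d,k,\Lambda)$.

Let $X\sim\mu$ and $Z\sim N(0,I_D)$ be independent. For a Borel map $R:\mathbb R^D\to\mathbb R^D$, put

$$Y=X+\sigma Z,\qquad W=\frac{R(Y)-X}{\sigma},\qquad L_R=\mathbb E\|R(Y)-X\|^2.$$

An algorithm knows $d,k,\Lambda,\sigma$, can evaluate $R$, and receives a sample $x_0\sim\mu$ independent of $R$.

Objectives $f$ have a 1-Lipschitz gradient of norm at most 1, and $\operatorname{grad}f(p)=P_p\nabla f(p)$. A point $x$ with $\operatorname{dist}(x,\mathcal M)\le\epsilon$ is *$\epsilon$-stationary* if $\|\operatorname{grad}f(\pi(x))\|\le\epsilon$. It is *$\epsilon$-optimal* if $f(x)\le\min_{\mathcal M}f+\epsilon$.

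We use three standard consequences of positive reach and the inverse function theorem [2, 3].

**(G1)** For $p,q\in\mathcal M$ and $v\in T_p\mathcal M$,
$$\|P_p-P_q\|_F\le C\|p-q\|,\quad \|(I-P_p)(q-p)\|\le C\|p-q\|^2,\quad \operatorname{dist}(p+v,\mathcal M)\le C\|v\|^2.$$
The map $\pi$ is 2-Lipschitz on the $1/(2\Lambda)$-tube. Also $\pi(p+\nu)=p$ for normal vectors $\nu$ shorter than $1/\Lambda$.

**(G2)** For $p\in\mathcal M$, the volume of $\mathcal M\cap B(p,s)$ is at most $Cs^d$, and it is at least $cs^d$ if $s\le1$. Hence $\operatorname{diam}\mathcal M\le C$. For $s\le1\le K$, an $s$-separated subset of $\mathcal M$ has at most $Cs^{-d}$ points, and at most $CK^d$ in any ball of radius $Ks$.

**(G3)** A *frame* is a $D\times d$ matrix $U$ with orthonormal columns. There are constants $\gamma_0,r_0>0$ with the following property. If $\|UU^\top-P_p\|\le\gamma_0$, then $U^\top|_{\mathcal M}$ has a local inverse $\Phi:B(U^\top p,r_0)\to\mathcal M$ whose image contains $\mathcal M\cap B(p,r_0)$. Its derivatives of orders $1,\dots,k$ are essentially bounded by $C$, the singular values of $\nabla\Phi$ lie in $[1,2]$, and
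$$\|\nabla\Phi(u)-U\|\le2\|UU^\top-P_{\Phi(u)}\|,\qquad \|z-\Phi(U^\top z)\|\le3\operatorname{dist}(z,\mathcal M)\quad\text{for }z\in B(p,r_0/2).$$

Let $S(x)=\nabla_{\mathcal M}\log\rho(x)+\Delta_{\mathcal M}x$, the intrinsic score plus the mean curvature vector. Then $\|S\|\le C$ almost everywhere.

**Lemma 1 (Loss identity).** If $L_R<\infty$, then
$$\mathbb E\|W-P_XZ-\sigma S(X)\|^2=L_R/\sigma^2-d+\sigma^2\,\mathbb E\|S(X)\|^2.\tag{4}$$

*Proof.* For Lipschitz $V:\mathcal M\to\mathbb R^D$, the divergence theorem gives $\int\operatorname{div}_{\mathcal M}V\,d\mu=-\int\langle V,S\rangle\,d\mu$. Fix $y$ and take $V(x)=(R(y)-x)\varphi_\sigma(y-x)$, where $\varphi_\sigma$ is the density of $\sigma Z$. Then
$$\operatorname{div}_{\mathcal M}V=\big[-d+\sigma^{-2}\langle R(y)-x,P_x(y-x)\rangle\big]\varphi_\sigma(y-x).$$
Integrating over $y$ gives $\mathbb E\langle W,P_XZ+\sigma S\rangle=d$. Since $\mathbb E\|P_XZ+\sigma S\|^2=d+\sigma^2\mathbb E\|S\|^2$, expanding the square proves (4). ∎

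To bound the loss of explicit denoisers, we combine (4) with the following identity, valid for every $q\in\mathcal M$:
$$q+P_q(Y-q)-X-\sigma P_XZ=(I-P_q)(q-X)+\sigma(P_q-P_X)Z.\tag{5}$$
For example, Appendix A shows that for small $\sigma$ and every $D$,
$$-C\sigma^4\le\inf_R L_R-d\sigma^2\le C\sigma^4\log^2(1/\sigma).\tag{6}$$
So losses far below the threshold $d\sigma^2+\sigma^{2+1/k}$ are always attainable.

## 3 Method

### 3.1 Local refresh

All polynomials map $\mathbb R^d$ to $\mathbb R^D$ and have degree less than $k$. Let $m=\binom{d+k-1}{d}$. Fix nodes $\zeta_1,\dots,\zeta_m$ in the unit ball at which interpolation has a unique solution.

There are constants $\kappa<1\le C_1$ with the following property. Let $\Phi$ be as in (G3), with $B(v,20s)$ in its domain. Suppose that
$$\|\xi\|\le1,\qquad\|u_i-v-s(\zeta_i+\xi)\|\le\kappa s,\qquad\|z_i-\Phi(u_i)\|\le t.$$
Then the polynomial with $q(u_i)=z_i$ exists, is unique, and satisfies
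$$\|\nabla^j(q-\Phi)\|\le C_1s^{-j}(t+s^k)\quad\text{a.e. on }B(v,20s),\qquad j=0,1,2.\tag{7}$$
Indeed, after rescaling, the Lagrange polynomials and their derivatives are bounded by compactness. Subtracting the Taylor polynomial of $\Phi$ at $v$ then gives (7).

We choose the remaining parameters in this order:
$$K_0=1+4\sqrt{dm},\qquad s_0=\frac{(K_0+1)\sigma}{\kappa},\qquad \gamma=\min\Big\{\gamma_0,\frac{\sigma}{24s_0}\Big\}.$$
Note that $\gamma$ is a constant. Next choose a sufficiently small constant $\theta\le1/(42C_1)$, and then a sufficiently small constant $r_1$. For a resolution $r\in[\sigma^{1/k},r_1]$, put
$$w=(\theta\sigma)^{1/k},\qquad J=\lceil30r/w\rceil,\qquad N=\lceil4(d+2)\log(1/\sigma)\rceil,\qquad\delta=2C_1r^k.$$
Taking $r_1$ small also makes $\sigma$ small. In particular, $31s_0\le w\le r$ and $\delta\le r/100$.

The *medoid* of $N$ points in a metric space is the one around which the smallest ball containing a strict majority has least radius. Suppose the points are independent and each lies within $t$ of a target with probability at least $7/8$. By Hoeffding's inequality, a majority do so except with probability $e^{-N/4}$. Two majorities intersect, so the medoid then lies within $3t$ of the target.

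A *refresh* of a polynomial $q$, with center $v$ and radius $s$, proceeds as follows.

1. Draw $\xi$ uniformly from the unit ball, and draw independent $Z_1,\dots,Z_m\sim N(0,I_D)$.
2. Compute $z_i=R\big(q(v+s(\zeta_i+\xi))+\sigma Z_i\big)$.
3. Interpolate the pairs $(U^\top z_i,z_i)$. If the system is singular, use $q$ as the candidate.
4. Repeat steps 1–3 independently $N$ times, and return the medoid of the candidates in the supremum norm on $B(v,4s)$.

### 3.2 Flights and charts

A *flight* in frame $U$, from a point $\hat a_0\in\mathbb R^D$ to a target $u\in\mathbb R^d$, has three stages.

1. Set $v_0=U^\top\hat a_0$ and $q(v)=\hat a_0+U(v-v_0)$.
2. Refresh at $v_0$ with radii $s_0,2s_0,4s_0,\dots$, capping the last radius at $w$.
3. For $j=1,\dots,J$, refresh with radius $w$ at the *waypoint* $v_0+(j/J)(u-v_0)$. Return $q(u)$.

A *chart* has a center $\bar x$ and a frame $U$, and we write $\bar u=U^\top\bar x$. To build it from a start point $\hat a_0$, draw $\xi$ uniformly from the unit ball. Fly from $\hat a_0$ to each of the targets $u_i=\bar u+r(\zeta_i+\xi)$, and let $Q$ interpolate the $m$ results at the nodes $u_i$. The first result is the chart's *anchor* $\hat a$.

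The first chart has center and start point $x_0$. To obtain its frame, form the projector onto the span of $d$ independent vectors $R(x_0+\sigma Z_i)-x_0$, completed arbitrarily to rank $d$ if necessary. Take the operator-norm medoid of $N$ such projectors.

A chart can be *extended* at any point $Q(u)$, with $\|u-\bar u\|\le10r$, that is farther than $r$ from all existing centers. The new chart has center $Q(u)$ and a frame spanning the range of $\nabla Q(u)$. Its flights start from the old chart's anchor.

### 3.3 Jacobian-free optimization

**Full atlas.** Extend until no extension is possible. Given $y$, take the chart with the nearest center and let $\hat u$ minimize $\|Q(u)-y\|$ over $\|u-\bar u\|\le10r$. Set $\hat R(y)=Q(\hat u)$, and let $\hat G(y)$ project onto the range of $\nabla Q(\hat u)$.

**Descent.** This variant builds only the charts it needs. Fix a large constant $K$, start at $x=x_0$, and repeat the following phase.

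1. Choose a chart with center within $r$ of $x$. Set $u=U^\top x$ and $F=f\circ Q$.
2. Repeat $\lceil r^{2-k}\rceil$ times: if $\|\nabla F(u)\|\le Kr^{k-1}$, output $Q(u)$ and stop; otherwise move $u$ a distance $r^{k-1}$ along $-\nabla F(u)$.
3. Set $x=Q(u)$. If no center lies within $r$ of $x$, extend there.

Neither variant differentiates $R$ or needs a second network.

## 4 Convergence analysis

The only assumption on the denoiser is a bound on its loss.

**Theorem 1 (The loss as a certificate).** Let $(\mathcal M,\mu)$ be an instance, let $\sigma^{1/k}\le r\le r_1$, and suppose $L_R\le\sigma^2(d+\mathcal E)$ with $\mathcal E\ge\sigma^2$. Each of the following holds, over $x_0$ and the algorithm's randomness, with probability at least
$$1-\frac{C\,\mathcal E}{\sigma^{1/k}\,r^{d-1}}.\tag{8}$$

**(a)** The full atlas uses at most $Cr^{1-d}\sigma^{-1/k}\log^2(1/\sigma)$ denoiser calls. Its patches $Q(B(\bar u,10r))$ form a set within Hausdorff distance $Cr^k$ of $\mathcal M$. Simultaneously for all $y$ with $\operatorname{dist}(y,\mathcal M)\le r$,
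$$\|\hat R(y)-\pi(y)\|\le Cr^k,\qquad\|\hat G(y)-P_{\pi(y)}\|\le Cr^{k-1}.$$

**(b)** Descent uses at most $Cr^{1-\min(d,k)}\sigma^{-1/k}\log^2(1/\sigma)$ denoiser calls and $Cr^{2-2k}$ gradients of $f$. Its output satisfies
$$\operatorname{dist}(\hat x,\mathcal M)\le Cr^k,\qquad\|\operatorname{grad}f(\pi(\hat x))\|\le Cr^{k-1},\qquad f(\hat x)\le f(x_0)+Cr^k.$$

Part (a) supplies hypothesis (2). Iteration (1), started at $x_0$ and run with $(\hat R,\hat G)$ and $\eta\le r/2$, therefore stays within $Cr^k$ of $\mathcal M$ forever. Minimizing $f$ over the patches gives a $Cr^k$-optimal point.

For the proof, define the *miss probability* and its average by
$$b(p)=\mathbb P\big(\|R(p+\sigma Z)-p-\sigma P_pZ\|>\theta\sigma\big),\qquad\beta=\int b\,d\mu.$$
Lemma 1 and Markov's inequality give $\beta\le C\mathcal E$. This is the only use of the loss bound.

Let $\omega_d$ be the volume of the unit ball, and let $\lambda=\omega_d/(256\,e\,m^2)$. Define the *bad set*
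$$\mathcal B=\Big\{a\in\mathcal M:\ \int_{B(a,5s)}b\,d\mathrm{vol}>\lambda s^d\ \text{ for some }s>0\Big\}.$$
The Vitali covering lemma and (G2) give $\operatorname{vol}(\mathcal B)\le C\beta$.

Away from $\mathcal B$, a refresh halves the error bound while doubling the radius on which it holds. Below, $\Phi$ is the map from (G3) for the current frame. All points lie within $Cr$ of its base point, so (G3) applies to them.

**Lemma 2 (Refresh).** Suppose that $s_0\le s\le w$, that $\|q-\Phi\|\le\sigma$ on $B(v,2s)$, and that some $a\in\mathcal M\setminus\mathcal B$ lies within $s$ of $\Phi(v)$. With probability at least $1-e^{-N/4}$, the refreshed polynomial is within $\sigma/2$ of $\Phi$ on $B(v,4s)$.

*Proof.* Consider one repetition. Let $u_i=v+s(\zeta_i+\xi)$, $p_i=\Phi(u_i)$ and $y_i=q(u_i)+\sigma Z_i$. The point $p_i$ lies in $B(a,5s)$ and has density at most $1/(\omega_ds^d)$. Hence $\mathbb E\,b(p_i)\le\lambda/\omega_d$.

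Given $\xi$, the likelihood ratio of the law of $y_i$ against $N(p_i,\sigma^2I)$ has second moment $\exp(\|q(u_i)-p_i\|^2/\sigma^2)\le e$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb P\big(\|z_i-p_i-P_{p_i}(y_i-p_i)\|>\theta\sigma\big)\le\sqrt{e\lambda/\omega_d}=\frac1{16m}.$$
By Markov's inequality, $\|P_{p_i}(y_i-p_i)\|\le K_0\sigma$ except with probability $1/(16m)$.

So with probability at least $7/8$, for all $i$,
$$\|U^\top z_i-u_i\|\le(K_0+1)\sigma\le\kappa s,\qquad\operatorname{dist}(z_i,\mathcal M)\le\theta\sigma+CK_0^2\sigma^2\le2\theta\sigma.$$
By (G3), $\|z_i-\Phi(U^\top z_i)\|\le6\theta\sigma$. Since $s^k\le\theta\sigma$, estimate (7) bounds the candidate's error by $7C_1\theta\sigma\le\sigma/6$. The medoid property finishes the proof. ∎

*Proof of Theorem 1.*

**The first frame.** Except with probability $16d\beta$, we have $b(x_0)\le1/(16d)$. In that case, each repetition has the following two properties with probability at least $7/8$:

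- all $d$ vectors lie within $\theta\sigma$ of the corresponding $\sigma P_{x_0}Z_i$;
- the least singular value of $[P_{x_0}Z_1,\dots,P_{x_0}Z_d]$ is at least a constant depending only on $d$.

The resulting projector is within $C\theta\le\gamma/3$ of $P_{x_0}$, by the choice of $\theta$. So the first frame has error at most $\gamma$, except with probability $16d\beta+e^{-N/4}$.

**An invariant for charts.** We maintain two properties, with $\Phi$ based at $\pi(\bar x)$.

- **(V1)** When a chart is started, $\operatorname{dist}(\bar x,\mathcal M)\le\delta$ and $\|UU^\top-P_{\pi(\bar x)}\|\le\gamma$.
- **(V2)** When it is completed, $\|\nabla^j(Q-\Phi)\|\le\delta r^{-j}$ on $B(\bar u,20r)$ for $j\le2$. Its anchor is within $\sigma/2$ of the *true anchor* $a=\Phi(u_1)$.

Under (V1), we have $\|\Phi(u)-\bar x\|\le2\|u-\bar u\|+3\delta$. Thus $a$ and $\hat a$ lie within $5r$ of their center, and a child's center lies within $21r$ of its parent's. Every flight therefore has coordinate length at most $30r$, and its waypoints are at most $w$ apart.

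Property (V2) for a parent implies (V1) for its child, because the child's frame error is at most $C\delta/r\le\gamma$.

Let $a_0$ denote the parent's true anchor, with $a_0=x_0$ for the first chart. A chart has a *collision* if $a_0\in\mathcal B$, or if $\Phi(v)\in\mathcal B$ for one of its $mJ$ waypoints $v$. We stop the analysis at the first occurrence of a bad first frame, a collision, or a refresh that violates the conclusion of Lemma 2.

We check that (V2) holds until then. At $U^\top a_0$, the initial affine map of a flight has error $\|(I-UU^\top)(\hat a_0-a_0)\|\le\sigma/2$. By (G1) and (G3), its error on $B(v_0,2s_0)$ is at most
$$\sigma/2+6s_0(\gamma+Cr)\le\sigma.$$
Also $\|\Phi(v_0)-a_0\|\le\sigma$. So Lemma 2 applies to the first refresh. Its conclusion supplies the accuracy hypothesis of the next refresh, whether the radius doubles or the center moves by at most $w$. Each flight thus ends within $\sigma/2\le r^k$ of $\Phi(u_i)$, and (7) gives (V2). In particular, errors do not accumulate from chart to chart.

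The centers are $r$-separated and within $\delta$ of $\mathcal M$. By (G2), there are at most $Cr^{-d}$ charts, each has at most $C$ children, and the balls $B(\bar x,5r)$ have overlap at most $C$.

Each chart uses at most $C(r/w)\log(1/\sigma)$ refreshes, and hence at most
$$Cr\sigma^{-1/k}\log^2(1/\sigma)\tag{9}$$
denoiser calls. There are at most $C\sigma^{-d}$ refreshes in total. So the probability of stopping at a refresh is at most $C\sigma^{-d}e^{-N/4}\le C\sigma^2$.

**The probability of a collision.** Put $t_j=jr/J$, so that $t_j\ge w/31\ge\sigma$. For $a\in\mathcal M$, define
$$\mathcal I(a)=\mathbf 1_{\mathcal B}(a)+\sum_{j=1}^Jt_j^{-d}\operatorname{vol}\big(\mathcal B\cap B(a,61t_j)\big).$$
Fubini's theorem and (G2) give $\int\mathcal I\,d\mathrm{vol}\le CJ\beta$.

Condition on the history before a chart draws its shift $\xi$. This fixes its center, its frame and $a_0$. The $j$th waypoint of each of its flights is uniform on a ball of radius $t_j$. Its image under $\Phi$ lies within $60t_j+\sigma\le61t_j$ of $a_0$. So the conditional probability of a collision is at most $C\,\mathcal I(a_0)$.

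Under the same conditioning, the new true anchor has density at most $Cr^{-d}$ and lies in $B(\bar x,5r)$. Sum over the charts started before stopping, using first the bound on children and then the bounded overlap:
$$\begin{aligned}\mathbb P(\text{collision})&\le C\,\mathbb E\Big[\mathcal I(x_0)+\sum_{\text{charts}}\mathcal I(a)\Big]\\&\le C\int\mathcal I\,d\mathrm{vol}+Cr^{-d}\,\mathbb E\sum_{\text{charts}}\int_{B(\bar x,5r)}\mathcal I\,d\mathrm{vol}\\&\le Cr^{-d}J\beta\ \le\ \frac{C\beta}{\sigma^{1/k}r^{d-1}}.\end{aligned}$$
This holds for any adaptive rule for choosing extensions. Since $\beta+\sigma^2\le C\mathcal E$, all charts satisfy (V1) and (V2) with the probability in (8). We work on this event.

**Part (a).** Let $A$ be the set of points of $\mathcal M$ within $r+\delta$ of a center. It contains $x_0$. Suppose $p\in A$ and $p'\in\mathcal M\cap B(p,r)$. In the corresponding chart, $p'=\Phi(u)$ with $\|u-\bar u\|\le3r$. No extension at $Q(u)$ is possible, so $p'\in A$. Connectedness gives $A=\mathcal M$, and (V2) gives the Hausdorff bound.

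If $\operatorname{dist}(y,\mathcal M)\le r$, the nearest center is within $3r$ of $y$. Comparison with $\bar u$ gives $\|Q(\hat u)-y\|\le4r$, so $\|\hat u-\bar u\|\le\|\Phi(\hat u)-\bar x\|\le8r$. The minimizer is interior, and therefore
$$\nabla Q(\hat u)^\top(y-Q(\hat u))=0.$$
Put $p=\Phi(\hat u)$. By (V2) and (G3),
$$\|P_p(y-p)\|\le\|\nabla\Phi(\hat u)^\top(y-p)\|\le6\delta.$$
The point $y-P_p(y-p)$ projects to $p$, so $\|\pi(y)-p\|\le12\delta$. It follows that $\|\hat R(y)-\pi(y)\|\le13\delta$ and $\|\hat G(y)-P_{\pi(y)}\|\le C\delta/r$. The call bound follows from (9).

**Part (b).** A completed phase takes steps of total length between $r$ and $2r$, so it stays in $B(\bar u,3r)$. There $\nabla F$ is $C$-Lipschitz, by (V2). For large $K$, each step lowers $F$ by at least $Kr^{2k-2}/2$, and the phase lowers it by at least $Kr^k/2$.

Entering a chart costs at most $\|Q(U^\top x)-x\|\le4\delta$ in objective value. For large $K$, each completed phase therefore lowers $f(x)$ by at least $r^k$. There are at most $Cr^{-k}$ phases, and hence at most $Cr^{-\min(d,k)}$ charts. This gives both counts and the bound on $f(\hat x)$.

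At termination, (V2) and (G3) give
$$\|\operatorname{grad}f(\Phi(u))\|\le\|\nabla(f\circ\Phi)(u)\|\le Cr^{k-1}.$$
Finally, $\|\hat x-\Phi(u)\|\le\delta$ and $\|\pi(\hat x)-\Phi(u)\|\le2\delta$, and $\operatorname{grad}f$ is $C$-Lipschitz by (G1). ∎

## 5 Lower bounds

In this section and the next, $\Lambda$ exceeds a constant depending on $(d,k)$, and $D\ge d+1$. The hard objective is the linear function $f(x)=x_{d+1}$. We write $\bar Z$ for the first $d+1$ coordinates of $Z$.

Both constructions perturb the unit sphere by an ambient map that is $O(c_0)$-close to the identity in $C^{k-1,1}$, where $c_0=c_0(d,k)$ is small. Reach is stable under such maps [2, Theorem 4.19], so the resulting manifolds satisfy the assumptions of Section 2.

**Theorem 2 (One denoiser for two manifolds).** Let $\sigma^{1/k}\le r\le r_1$ and $\mathcal E_r=\sigma^{1/k}r^{d-1}+\sigma^2$. There are two instances and a single pair of maps $(R,G)$ such that, on both instances,
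$$L_R\le\sigma^2(d+C\mathcal E_r),\qquad\mathbb E\|G(Y)-P_X\|_F^2\le C\mathcal E_r.$$
Moreover, $R$ is idempotent and fixes both manifolds pointwise.

Consider any algorithm that knows $R$ and $G$ completely and receives $n\le cr^{-d}$ independent samples. On one of the instances, its output fails to be $cr^{k-1}$-stationary with probability at least $1/3$. The same statement holds for $cr^k$-optimality.

*Proof.* Let $\mathcal M_0=S^d\subset\mathbb R^d\times\mathbb R$, and set
$$\mathcal M_1=\big\{(u,t):|t|=\sqrt{1-\|u\|^2}+h(u)\big\},\qquad h(u)=c_0r^k\big(1-\|u/r-e_1/2\|^2\big)_+^k.$$
Give each manifold its uniform measure $\mu_j$. The function $h$ is supported on $\Omega=B(re_1/2,r)$ and satisfies
$$h(u)\ge c_0\operatorname{dist}(u,\partial\Omega)^k\ \text{ on }\Omega,\qquad\|\nabla h(0)\|\ge cr^{k-1}.\tag{10}$$

Let $R(y)$ be a Borel choice of nearest point in $\mathcal M_0\cup\mathcal M_1$. Let $G(y)$ be the tangent projector at that point. It is well defined because the two manifolds are tangent wherever they meet.

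*The loss.* Fix $j$ and let $X\sim\mu_j$. We always have $\|R(Y)-X\|\le2\sigma\|\bar Z\|$.

If $q=R(Y)$ lies in $\mathcal M_j$, then $P_q(Y-q)=0$. In this case (5) and (G1) give
$$\|W-P_XZ\|\le C\sigma\|\bar Z\|^2,\qquad\|G(Y)-P_X\|_F\le C\sigma\|\bar Z\|.$$
Otherwise, these two errors are at most $3\|\bar Z\|$ and $\sqrt{2d}$, and $X\in A_{2\sigma\|\bar Z\|}$, where
$$A_t=\{x\in\mathcal M_j:\operatorname{dist}(x,\mathcal M_{1-j}\setminus\mathcal M_j)\le t\}.$$

Let $t\le1/10$ and $x\in A_t$. Then $x$ is within $t$ of a point of the other sheet lying over some $u\in\overline\Omega$. Both sheets have slope at most 1 nearby, so $h(u)\le2t$. By (10), the first $d$ coordinates of $x$ lie within $Ct^{1/k}$ of $\partial\Omega$. Hence
$$\mu_j(A_t)\le Ct^{1/k}(r+t^{1/k})^{d-1}.$$
For $t>1/10$ this bound is trivial. Since $X$ and $\bar Z$ are independent and $r\ge\sigma^{1/k}$, both mean square errors are at most $C\mathcal E_r$. Lemma 1 then gives the bound on $L_R$.

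*No common solution.* Suppose $x$ is $\epsilon$-stationary for both manifolds, with $\epsilon$ small. On the sphere, $\|\operatorname{grad}f(u,t)\|=\|u\|$. So the projection of $x$ onto $\mathcal M_1$ lies over a point with $\|u\|\le3\epsilon$. The slope of $\mathcal M_1$ there is at least $\|\nabla h(0)\|-C\epsilon$, and the gradient norm is at least half the slope. By (10), $\epsilon\ge cr^{k-1}$.

Suppose instead that $x$ is $\epsilon$-optimal for both, with $\epsilon\le r^2/256$. Its projection onto the sphere has height at most $-1+2\epsilon$, so it lies over a point with $\|u\|\le2\sqrt\epsilon\le r/8$. Since $h\ge cr^k$ on $B(0,r/4)$, this projection is at distance at least $cr^k$ from $\mathcal M_1$. Thus $2\epsilon\ge cr^k$.

After decreasing $c$, the two success sets of each task are disjoint. The total variation distance between $\mu_0^{\otimes n}$ and $\mu_1^{\otimes n}$ is at most $Cnr^d\le1/3$. The two success probabilities therefore sum to at most $4/3$. ∎

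The short steps of a flight are also needed, even when the loss is nearly minimal.

**Theorem 3 (Number of calls).** Let $\sigma\le c$ and $D\ge\sigma^{-3}$. Consider any randomized algorithm that receives one sample and makes at most $c\big(\sigma\sqrt{\log(1/\sigma)}\big)^{-1/k}$ denoiser calls. There are an instance and a denoiser with $L_R\le d\sigma^2+C\sigma^4$ for which its output fails to be $c$-stationary with probability at least $1/2$.

*Proof.* For a large constant $K_1$, put
$$A=K_1\sigma\sqrt{\log(1/\sigma)},\qquad\ell=(A/c_0)^{1/k},\qquad H=\lfloor1/(16\ell)\rfloor.$$
Let $\psi$ be a smooth bump supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. Define
$$g_j(t)=A\,\psi(t/\ell-j)\quad(1\le j<H),\qquad g_H(t)=c_02^k\big(t-(H-1)\ell\big)_+^k.$$
Choose orthonormal vectors $v_1,\dots,v_H\perp\mathbb R^{d+1}$ uniformly at random. For $\omega\in S^d$, set
$$t(\omega)=|\omega_{d+1}|-\tfrac45,\qquad\Psi(\omega)=\omega+\sum_jg_j(t(\omega))\,v_j.$$
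At most two terms of the sum are nonzero at any point, so the sum has $C^{k-1,1}$ norm $O(c_0)$. Take $\mathcal M=\Psi(S^d)$, with the image of the uniform measure.

Given $y$, let $\hat\omega$ be its first $d+1$ coordinates, normalized (arbitrarily, if they vanish). Put $q=\Psi(\hat\omega)$. The *level* $j$ of $y$ is the integer nearest to $t(\hat\omega)/\ell$, capped at $H$. If $j\ge1$, then $\langle q,v_j\rangle\ge A$.

Call $y$ *accepted* if $j\le0$, or if
$$\langle y,v_j\rangle\ge A/2\quad\text{and}\quad\|y\|\le2\sigma\sqrt D.$$
Set $R(y)=q+P_q(y-q)$ for accepted $y$, and $R(y)=0$ otherwise.

*The loss.* Fix the vectors $v_j$ and take $y=Y$. Then $q$ and $j$ depend only on $(X,\bar Z)$, and $\|q-X\|\le4\sigma\|\bar Z\|$. For $j\ge1$,
$$\langle Y,v_j\rangle\ge A-4\sigma\|\bar Z\|+\sigma\langle Z,v_j\rangle.$$
For large $K_1$, Gaussian tail bounds show that $Y$ is rejected with probability at most $\sigma^4$. Since $\|X\|\le2$, rejection contributes $O(\sigma^2)$ to $\mathbb E\|W-P_XZ\|^2$.

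Acceptance also contributes $O(\sigma^2)$. This follows from (5), (G1) and
$$\mathbb E\big[\|(P_q-P_X)Z\|^2\mid X,\bar Z\big]\le\|P_q-P_X\|_F^2\,(1+\|\bar Z\|^2).$$
Lemma 1 gives $L_R\le d\sigma^2+C\sigma^4$.

*One direction per call.* The sample is $\Psi(\omega)$, with $\omega$ independent of the vectors $v_j$. With probability at least $0.55$ we have $t(\omega)\le0$, and then the sample reveals nothing about them. Condition on such an $\omega$ and on the algorithm's randomness. We may assume that the algorithm makes fewer than $H$ calls.

Run it against a simulated oracle. On call $i$, this oracle returns 0 if the level is at least $i$, and returns $R(y)$ otherwise. Its $i$th answer involves only $v_1,\dots,v_i$. By induction, the $i$th query depends only on $v_1,\dots,v_{i-1}$.

The true and simulated answers can differ only if that query is accepted at a level $j\ge i$. Conditionally on $v_1,\dots,v_{i-1}$, the vector $v_j$ is uniform on the unit sphere of a space of dimension at least $D/2$. The spherical cap bound makes the acceptance probability at most $\exp(-A^2/(64\sigma^2))\le\sigma^4$. So the two runs agree except with probability $H\sigma^4$.

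The simulated output depends only on $v_1,\dots,v_{H-1}$. On the other hand,
$$\|\operatorname{grad}f(\Psi(\omega))\|\ge\tfrac12(1-\omega_{d+1}^2)^{1/2}.$$
So a $c$-stationary point $\hat x$ projects to a point with $t(\omega)\ge1/8$. It then satisfies $\langle\hat x,v_H\rangle\ge c_08^{-k}/2$ and $\|\hat x\|\le3$. The simulated output does this with probability at most $e^{-cD}$.

The overall failure probability is therefore at least $1/2$. By averaging, some fixed choice of the vectors $v_j$ has the same property. ∎

## 6 Consequences and limitations

**The sharp law.** Consider the smallest errors that can be guaranteed with probability $3/4$ from one sample, over all instances, all objectives and all denoisers with $L_R\le\sigma^2(d+\mathcal E)$. Suppose that $d\ge2$ and
$$C\max\{\sigma^{d/k},\sigma^2\}\le\mathcal E\le c\,\sigma^{1/k}.$$
Apply Theorems 1 and 2 with $r^{d-1}$ equal to suitable constant multiples of $\mathcal E/\sigma^{1/k}$. The smallest stationarity and optimality errors are then
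$$\epsilon_{\rm stat}\asymp\Big(\frac{\mathcal E}{\sigma^{1/k}}\Big)^{\frac{k-1}{d-1}},\qquad\epsilon_{\rm opt}\asymp\Big(\frac{\mathcal E}{\sigma^{1/k}}\Big)^{\frac{k}{d-1}},$$
with no logarithmic gap.

For every $d$, both errors are bounded below by a constant once $\mathcal E\ge C\sigma^{1/k}$. For curves the transition is a jump: $\mathcal E\le c\sigma^{1/k}$ already gives $\epsilon_{\rm opt}\le C\sigma$.

**Score accuracy.** Write $R(y)=y+\sigma^2\hat s(y)$, and let $p_\sigma$ be the density of $Y$. Tweedie's formula gives
$$L_R-\inf_{R'} L_{R'}=\sigma^4\|\hat s-\nabla\log p_\sigma\|^2_{L^2(p_\sigma)}.$$
By (6), the critical $L^2$ score error has order $\sigma^{-1+1/(2k)}$. For $k=2$, the critical score error is of order $\sigma^{-3/4}$ and the critical loss is $d\sigma^2+\Theta(\sigma^{5/2})$.

**Regularizers.** The denoiser in Theorem 2 has zero fixed-point loss and zero idempotence loss. These penalties, both tried in [1], cannot improve the worst-case threshold.

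**A held-out certificate.** Let $T=\sqrt d+1+2\sqrt{\log(1/\sigma)}$. Assign a pair $(X,Y)$ the value $\|W\|^2$ if $\|W\|<T$, and $T^2+2d$ otherwise. Let $\bar L$ be the average over $n$ independent held-out pairs. Appendix B shows that, with probability at least $1-\alpha$ over these pairs, the conclusions of Theorem 1 hold with the observable quantity
$$\mathcal E=(\bar L-d)_++(T^2+2d)\sqrt{\frac{\log(1/\alpha)}{2n}}+\sigma^2.\tag{11}$$
This needs no assumption on $R$.

**Limitations.**

- The constants may grow exponentially with $d$. We count oracle calls, not arithmetic operations.
- We do not determine the optimal errors for resolutions below $\sigma^{1/k}$ or budgets $\mathcal E$ below order $\sigma^2$.
- The lower bounds use worst-case denoisers at one noise level. They do not cover access to several noise levels, and they do not say which denoisers training produces.
- Theorem 1 concerns the procedure of Section 3. It does not assert that (1) is stable with the raw denoiser.
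- Certificate (11) validates a given model. It does not save samples compared with estimating the manifold directly.

## 7 Related work

Kharitenko et al. [4] analyze score-based Riemannian optimization under uniform bounds on a denoiser and its Jacobian. CDC-RGD [1] replaces the Jacobian by a field learned through metric matching [5], and keeps uniform assumptions. Zhang et al. [6] give a Jacobian-free method for the exact denoiser along a decreasing noise schedule. Li et al. [7] show, under uniform score bounds, that geometry tolerates much larger errors than density. Shen et al. [8] derive geometric accuracy from localized score-matching losses within a prescribed class of scores.

The closest work is that of Zhao et al. [9]. They find the critical excess risk, integrated over a range of noise levels, for recovering the topology of a metric graph. They use Gaussian probes and clipped residuals, and they observe that one score can fit two supports that are well separated at fine noise. Theorem 2 rests on the same observation and computes the cost of a smooth separation. To our knowledge, the exponent $2+1/k$, the perimeter law (3) and an algorithm attaining them are new.

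Several ingredients are established. Lemma 1 is the integration by parts behind the van Trees inequality [10], with the remainder retained. Yeats et al. [11] relate the denoising loss floor to intrinsic dimension. Local polynomial charts come from manifold estimation [3], and flights are a form of predictor–corrector continuation [12]. The medoid device is due to Nemirovski and Yudin [13]. Randomizing queries and intermediate destinations follows self-correction [14] and randomized routing [15]. Theorem 3 adapts the random-rotation chain method used in [16].

## 8 Conclusion

For the regular manifolds considered here, the denoising loss at one noise level certifies the geometry up to $d\sigma^2+\Theta(\sigma^{2+1/k})$. Sufficiently far below this level, one sample and forward evaluations yield the uniform landing and tangent maps that inexact Riemannian methods assume. Above it, the same denoiser can fit two manifolds whose solutions are a constant distance apart. Both statements come from the same length $\sigma^{1/k}$, over which a smooth manifold can be extrapolated to within the noise.

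## A Proof of the loss floor

The lower bound in (6) is immediate from (4).

For the upper bound, take a $\sigma$-net $\mathcal N\subset\mathcal M$ with at most $C\sigma^{-d}$ points. Let $q$ be the net point nearest to $Y$, and set $R(Y)=q+P_q(Y-q)$. With the convention $0/0=0$, define
$$\Xi=1+\max_{p\in\mathcal N}\max\Big\{\frac{|\langle Z,p-X\rangle|}{\|p-X\|},\ \frac{\|(P_p-P_X)Z\|}{\|P_p-P_X\|_F}\Big\}.$$
Given $X$, each ratio is a 1-Lipschitz function of $Z$ with mean at most 1. Gaussian concentration and a union bound give $\mathbb E\,\Xi^4\le C\log^2(1/\sigma)$.

Put $t=\|q-X\|/\sigma$. Comparing $q$ with a net point within $\sigma$ of $X$ gives $t^2-2\Xi t\le1+2\Xi$, so $t\le3\Xi$. By (5) and (G1), $\|W-P_XZ\|\le C\sigma\Xi^2$. Lemma 1 completes the proof. ∎

## B Proof of the held-out certificate

Let $g$ be the projection onto the ball of radius $T$. It is Lipschitz and monotone. So the tangential divergence of $x\mapsto g((R(y)-x)/\sigma)$ is nonpositive almost everywhere, and it equals $-d/\sigma$ where the argument has norm below $T$.

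Repeating the proof of Lemma 1 with this field gives
$$\mathbb E\langle g(W),P_XZ+\sigma S\rangle\ge d\,\mathbb P(\|W\|<T).$$
Expanding the square yields
$$\mathbb E\|g(W)-P_XZ-\sigma S\|^2\le\mathbb E\bar L-d+C\sigma^2.$$

If $\|g(W)-P_XZ\|\le\theta$ and $\|P_XZ\|<T-1$, then $g(W)=W$. Also $\mathbb P(\|P_XZ\|\ge T-1)\le\sigma^2$. Markov's inequality therefore gives $\beta\le C\big((\mathbb E\bar L-d)_++\sigma^2\big)$.

By Hoeffding's inequality, with probability at least $1-\alpha$ we have $\beta\le C\mathcal E$ for the value in (11). This is the only property of $R$ used in the proof of Theorem 1. ∎

## References

[1] The CDC-RGD manuscript, on Jacobian-free optimization over implicit manifolds with a denoiser and a neural carré-du-champ field. Title and authors were not given in the available copy.

[2] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.

[3] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 2019.

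[4] A. Kharitenko, Z. Shen, R. De Santi, N. He and F. Dörfler. Landing with the score: Riemannian optimization through denoising. ICLR 2026; arXiv:2509.23357.

[5] J. Bamberger, A. Gosztolai, P. Vandergheynst, M. Bronstein and I. Jones. Riemannian metric matching for scalable geometric modeling of distributions. arXiv:2606.14334.

[6] R. Zhang, J. Zhang, G. Zardini, S. Amin and A. Ozdaglar. Denoising as projection: Constrained optimization with gradient-guided diffusion. arXiv:2608.29507.

[7] X. Li, Z. Shen, Y.-P. Hsieh and N. He. When scores learn geometry: Rate separations under the manifold hypothesis. arXiv:2509.24912.

[8] Z. Shen, Y.-P. Hsieh and N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.

[9] Z. Zhao, Y. Chen, C. Shi and Q. Ni. Sharp resolution limits for recovering metric graph topology from diffusion scores. arXiv:2612.34206.

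[10] R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[11] E. Yeats et al. A connection between score matching and local intrinsic dimension. arXiv:2510.12975.

[12] E. Allgower and K. Georg. *Numerical Continuation Methods*. Springer, 1990.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.*, 1993.

[15] L. Valiant. A scheme for fast parallel communication. *SIAM J. Comput.*, 1982.

[16] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.
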